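# Load Perturbation in Canonical Duality: $m$ Quadratic Measures Need Exactly $m$ Copies of the State in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how far the existence theorem of canonical duality for non-monotone variational inequalities can be extended by taking $r$ coupled copies of the state and changing the load. The problems have $m$ quadratic measures, which define double-well terms and ellipsoidal constraints. Under primal and dual strict feasibility, $m$ copies and almost any load give zero duality gap and a unique global minimizer, simultaneously for all constant terms of the measures. The main result is that this number is sharp even if the load is chosen with full knowledge of the matrices. For every $m\ge3$ we construct an open set of matrix data, of order at most $m\,36^m$, for which every load with $r<m$ fails for some positive constant terms. A load with independent columns leaves a duality gap, and any other load leaves several global minimizers. Two examples treat $m=2$ and other quadratic substitutions.

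## 1 Problems and Motivation

Consider the variational inequality

$$(VI_r):\quad \langle\nabla P(\bar Y),\,Y-\bar Y\rangle\ge0\quad\forall\,Y\in\mathscr K,$$

where $Y\in\mathbb R^{n\times r}$, $\langle Y,Z\rangle=\operatorname{tr}Y^\top Z$, and

$$P(Y)=\frac12\sum_{k=1}^p\Lambda_k(Y)^2+\frac12\langle Y,QY\rangle-\langle F,Y\rangle,\qquad
\mathscr K=\{Y\mid\Lambda_k(Y)\le0,\ p<k\le m\}.$$

The $m$ *measures* are

$$\Lambda_k(Y)=\tfrac12\langle Y,B_kY\rangle+\langle b_k,Ye_1\rangle-d_k .$$

The matrices $Q,B_k$ are symmetric, $B_k\succ0$ for $k>p$, and $F\in\mathbb R^{n\times r}$ is the *load*. We call $d\in\mathbb R^m$ *admissible* if some $Y$ satisfies $\Lambda_k(Y)<0$ for all $k>p$.

For $r=1$ this is the double-well problem studied by Liu, Gao and Wang [8], which arises from contact problems for nonlinear beams. Their existence theorem [8, Theorem 5] produces a global minimizer from a concave dual problem. Its main hypothesis is that the linear term of the total complementary function is not orthogonal to any nonzero null vector of its Hessian, wherever that Hessian is positive semi-definite. This hypothesis does not involve $d$, so one verification covers a whole parametric family.

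For $m=1$ the hypothesis excludes the hard case of the trust region problem [9]. The usual remedy for that case in canonical duality is a small change of the load [12]. For $m\ge2$ this remedy alone is insufficient (Example 1 below). It is then natural to let the state have $r$ components, as in the Burer–Monteiro method [4]. With the load $[\mathbf f,0,\dots,0]$, this gives a relaxation of the scalar minimization problem that has the same dual. We ask:

> How many copies are needed so that some load makes the conclusion of the existence theorem true for all admissible $d$?

Earlier work suggests two different answers. Without linear terms, the rank bound of Barvinok [1] and Pataki [11] closes the duality gap once $r\ge\sqrt{2m}$. With arbitrary linear terms, Beck [2] proved strong duality for quadratic matrix programs with $m\le r$ constraints. Wang and Kılınç-Karzan [13] extended this theory and gave examples showing that their multiplicity conditions are sharp. In such examples the linear terms are part of the counterexample, so they do not exclude a better choice of load. A lower bound of order $m$ is also known for a different question, the absence of spurious local minima [10].

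We prove that the answer is exactly $m$. Sufficiency is a dimension count, in line with Beck's theorem. The main contribution is necessity, for which one set of matrices must defeat all loads at once.

Section 2 introduces the dual problem, and Sect. 3 proves sufficiency. Section 4 constructs the matrices, and Sect. 5 derives the lower bound. Examples are given in Sect. 6, followed by conclusions.

## 2 Matrix Problem and Its Canonical Dual

Let $\mathscr S_a=\mathbb R^p\times\mathbb R_+^{m-p}$. For $\varsigma\in\mathscr S_a$ put

$$G(\varsigma)=Q+\sum_{k=1}^m\varsigma_kB_k,\qquad \tau(\varsigma)=F-\sum_{k=1}^m\varsigma_kb_ke_1^\top .$$

The total complementary function and the dual function are

$$\Xi(Y,\varsigma)=\tfrac12\langle Y,G(\varsigma)Y\rangle-\langle\tau(\varsigma),Y\rangle-\langle d,\varsigma\rangle-\tfrac12\sum_{k\le p}\varsigma_k^2,\qquad P^d(\varsigma)=\inf_Y\Xi(Y,\varsigma).$$

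The function $P^d$ is concave and upper semicontinuous. It is finite exactly when $G(\varsigma)\succeq0$ and the columns of $\tau(\varsigma)$ lie in the range of $G(\varsigma)$. There it is the canonical dual function of [8]. We write

$$\mathscr S_c^+=\{\varsigma\in\mathscr S_a\mid G(\varsigma)\succ0\}.$$

By concavity, a point of $\mathscr S_c^+$ solves the dual variational inequality of [8] exactly when it maximizes $P^d$ on $\mathscr S_a$. The *duality gap* is $\inf_{\mathscr K}P-\sup_{\mathscr S_a}P^d$.

**Lemma 1.** Suppose that $\varsigma\in\mathscr S_a$, $G(\varsigma)\succeq0$ and $G(\varsigma)Y_0=\tau(\varsigma)$. Then

$$P(Y)-P^d(\varsigma)=\tfrac12\langle Y-Y_0,G(\varsigma)(Y-Y_0)\rangle+\tfrac12\sum_{k\le p}(\Lambda_k(Y)-\varsigma_k)^2+\sum_{k>p}\varsigma_k(-\Lambda_k(Y)).\tag{1}$$

Every term on the right is nonnegative for $Y\in\mathscr K$.

**Proof.** The first term is $\Xi(Y,\varsigma)-P^d(\varsigma)$. The two sums add up to $P(Y)-\Xi(Y,\varsigma)$. ∎

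We shall use the following facts about semialgebraic sets [3]. Such a set is a finite union of smooth submanifolds. Its projections are semialgebraic and have no larger dimension. If a projection has image of dimension at most $a$ and fibres of dimension at most $b$, the set has dimension at most $a+b$.

## 3 Existence of the Solution with $m$ Copies

For $r\ge2$ a singular Hessian $I_r\otimes G(\varsigma)$ always has a null vector orthogonal to $\tau(\varsigma)$. We therefore use a weaker form of the hypothesis in [8].

**(E)** Whenever $\varsigma\in\mathscr S_a$ and $G(\varsigma)\succeq0$ is singular, some $\xi\in\ker G(\varsigma)$ satisfies $\tau(\varsigma)^\top\xi\ne0$.

**Theorem 1.** Assume that $\mathscr S_c^+\neq\emptyset$.

(a) If (E) holds, then for every admissible $d$ the function $P^d$ has a maximizer $\bar\varsigma\in\mathscr S_c^+$ and the duality gap is zero. The matrix $\bar Y=G(\bar\varsigma)^{-1}\tau(\bar\varsigma)$ is the unique global minimizer of $P$ on $\mathscr K$, and it solves $(VI_r)$.

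(b) If $r\ge m$, then (E) holds for almost every load $F$.

**Proof.** (a) Let $Y^\circ$ be strictly feasible. Then $P^d(\varsigma)\le\Xi(Y^\circ,\varsigma)\to-\infty$ as $|\varsigma|\to\infty$ in $\mathscr S_a$. Hence $P^d$ attains a finite maximum at some $\bar\varsigma$. Condition (E) forces $G(\bar\varsigma)\succ0$. Thus $P^d$ is differentiable at $\bar\varsigma$, and optimality gives

$$\Lambda_k(\bar Y)=\bar\varsigma_k\ \ (k\le p),\qquad \Lambda_k(\bar Y)\le0,\quad\bar\varsigma_k\Lambda_k(\bar Y)=0\ \ (k>p).$$

The right side of (1) therefore vanishes at $\bar Y$ and is positive elsewhere on $\mathscr K$. Since $\mathscr K$ is convex, $\bar Y$ solves $(VI_r)$.

(b) Since $\det G\not\equiv0$, the set where $G$ is singular has dimension at most $m-1$. At each of its points, the loads for which $\tau^\top$ vanishes on $\ker G$ form an affine space of dimension at most $(n-1)r$. The loads violating (E) thus form a set of dimension at most $m-1+(n-1)r<nr$. ∎

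## 4 Ground States Orthogonal to Every Load

Put $h=m-1$. A *patch of ground states* is a $C^1$ map $y\mapsto(\varsigma(y),\xi(y))$, defined on a ball in $\mathbb R^h$, such that

$$G(\varsigma(y))\succeq0,\qquad\ker G(\varsigma(y))=\mathbb R\,\xi(y)\ne\{0\}.$$

We want finitely many patches whose vectors $\xi(y)$ meet every subspace of codimension $h$. We begin with a pencil whose kernel is $D$-dimensional along a paraboloid. We then split this kernel near more than $hn$ points, which is more than a load with $hn$ entries can avoid.

Assume $h\ge2$, and set $D=2^h$, $N=2h\,6^h$ and $J=N^2$. Let $\mathcal I$ be the set of exponents $\alpha\in\mathbb Z_{\ge0}^h$ with

$$\alpha_1,\alpha_2<3N,\qquad\alpha_1\alpha_2=0,\qquad\alpha_i\le2\ \ (i\ge3).$$

It has $(6N-1)3^{h-2}$ elements. Put $L=(2|\mathcal I|-1)D$ and $n=L+D$. Then $n<\frac43N6^h$, so

$$hn<J,\qquad n\le m\,36^m.\tag{2}$$

Take the classical Clifford matrices of order $D$,

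$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(h-i)},\qquad i=1,\dots,h.$$

They are symmetric and satisfy $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$. For $s\in\mathbb R^h$ let $\Gamma(s)=I_{L/D}\otimes\sum_is_i\gamma_i$, so that $\Gamma(s)^2=|s|^2I$. On pairs $(u,w)\in\mathbb R^L\times\mathbb R^L$ define

$$g_{s,t}(u,w)=t|u|^2-2\langle w,\Gamma(s)u\rangle+|w|^2=(t-|s|^2)|u|^2+|w-\Gamma(s)u|^2.\tag{3}$$

This form is affine in the $m$ parameters $(s,t)$. At $t=|s|^2$ it is positive semi-definite with kernel $K_s=\{(u,\Gamma(s)u)\}$. We have $K_s^\perp=\ker\,[I,\Gamma(s)]$. Since $\Gamma(s)-\Gamma(s')$ is invertible for $s\neq s'$,

$$K_s^\perp\cap K_{s'}^\perp=\{0\}\qquad(s\ne s').\tag{4}$$

We shall restrict (3) to $H=\ker A^\top$, where $A\in\mathbb R^{2L\times(L-D)}$. The first lemma shows that, for generic $A$, no load is degenerate on all the kernels.

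**Lemma 2.** Almost every $A$ has the following property. If $F\in\mathbb R^{2L\times h}$ and $[A,F]$ has full column rank, then $[I,\Gamma(s)]\,[A,F]$ has full column rank for some $s$.

**Proof.** For $E=[A,F]$ write $\Phi(E,s)=[I,\Gamma(s)]E$. This matrix has $L$ rows and $L-D+h<L$ columns. Let $\mathcal E$ be the semialgebraic set of matrices $E$ of full column rank for which $\Phi(E,s)$ never has full column rank. Write $\mathcal E$ as a finite union of smooth manifolds, on each of which $\max_s\operatorname{rank}\Phi(E,s)$ is constant. By Sard's theorem it suffices to show that $E\mapsto A$ is nowhere a submersion on any of these manifolds.

Suppose that it is a submersion at a point $E$ of such a manifold $\mathcal M$. On a small ball of points $s$ where $\Phi(E,s)$ has its maximal rank, choose smooth nonzero vectors

$$a(s)=(a'(s),a''(s))\in\ker\Phi(E,s),\qquad z(s)\in\ker\Phi(E,s)^\top,$$

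with $a''(s)\in\mathbb R^h$. Put $\omega(s)=[I,\Gamma(s)]^\top z(s)\neq0$.

Fix $s$ in the ball. The rank of $\Phi(\cdot,s)$ is constant on $\mathcal M$ near $E$, so $a(s)$ extends to a smooth null vector along any curve in $\mathcal M$ through $E$. Differentiating along the curve and multiplying by $z(s)^\top$ gives $\omega(s)^\top\dot E\,a(s)=0$ for every tangent vector $\dot E$. By the submersion property, for every matrix $\dot A$ there is a matrix $\dot F$, independent of $s$, such that

$$\omega(s)^\top\dot A\,a'(s)+\omega(s)^\top\dot F\,a''(s)=0.\tag{5}$$

If $a''(s)=0$, then (5) gives $a'(s)=0$, which is impossible. We may therefore normalize $|a''(s)|=1$. Now $a''$ is a smooth map from an $h$-dimensional ball to an $(h-1)$-dimensional sphere. By the constant rank theorem, applied where its derivative has maximal rank, it is constant along some nontrivial arc.

Let $\dot A$ run through the matrix units in (5). On the arc we obtain

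$$a'_j(s)\,\omega(s)=S_j\,\omega(s),\qquad j=1,\dots,L-D,$$

with constant matrices $S_j$. Each $a'_j(s)$ is thus an eigenvalue of $S_j$, and by continuity it is constant on the arc. So $a(s)$ is a constant vector $a$ there. The nonzero vector $Ea$ then belongs to $K_s^\perp$ for all $s$ on the arc, contradicting (4). ∎

Let $\mathcal F$ denote the compact set of $2L\times h$ matrices whose columns are orthonormal vectors of $H$.

**Lemma 3.** There are a matrix $A$ of full column rank, points $s_1,\dots,s_J\in\mathbb R^h$, and analytic $2L\times D$ matrices $U_j(s)$, defined near $s_j$, whose columns form a basis of $H\cap K_s$, with the following properties.

(i) By the choice of one symmetric matrix $C$ of order $2L$, the second-order Taylor polynomials of the $J$ symmetric matrices $U_j(s)^\top CU_j(s)$ at the points $s_j$ can be prescribed arbitrarily and independently.

(ii) For every $F\in\mathcal F$ there is a $j$ such that the first $h$ columns of $F^\top U_j(s_j)$ are linearly independent.

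**Proof.** We first obtain (i) for a special matrix $A_0$. Split $u$ into blocks $u_\alpha$ $(\alpha\in\mathcal I)$ and $u'_\alpha$ $(\alpha\in\mathcal I\setminus\{0\})$ of size $D$, and split $w$ in the same way. For each $\alpha\ne0$ choose $i$ with $\alpha_i>0$, and put $\alpha^-=\alpha-e_i\in\mathcal I$. Let $A_0^\top(u,w)=0$ be the $L-D$ equations

$$u'_\alpha=\gamma_iu_{\alpha^-},\qquad2u_\alpha=\gamma_iw_{\alpha^-}+w'_\alpha\qquad(\alpha\ne0).$$

On $K_s$, the Clifford relations turn the second equation into $u_\alpha=s^{e_i}u_{\alpha^-}$. The solutions in $K_s$ are therefore parametrized by $x=u_0\in\mathbb R^D$, with $u_\alpha=s^\alpha x$.

For symmetric $S$, the form $u_\alpha^\top Su_\beta$ restricts to $s^{\alpha+\beta}x^\top Sx$. Linear combinations give every symmetric matrix polynomial of degree less than $3N$ in each of the first two variables and at most $2$ in each other variable. Tensor product Hermite interpolation now gives (i) at the $J$ points $(a,b,0,\dots,0)$, where $a,b\in\{1,\dots,N\}$.

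For general $A$, consider the square system

$$A^\top(u,\Gamma(s)u)=0,\qquad u_0=x.$$

Where it is nonsingular, put $U(s)x=(u,\Gamma(s)u)$. The entries of $U$ are rational in $(A,s)$. Property (i) says that a linear map with rational entries in $(A,s_1,\dots,s_J)$ is onto, and one of its maximal minors is nonzero in the special case above. Hence there is a nonzero polynomial $\Pi(A,s_1,\dots,s_J)$ whose nonvanishing implies both nonsingularity at every $s_j$ and property (i).

Fix $A$ as in Lemma 2 with $\Pi(A,\cdot)\not\equiv0$. Then $A$ has full column rank and $\dim H=n$. For $F\in\mathcal F$ the matrix $[A,F]$ has full column rank. By Lemma 2, $[A,F]^\top$ maps $K_s$ onto $\mathbb R^{L-D+h}$ for some $s$, and hence for generic $s$. So $F^\top U(s)$ has rank $h$ for generic $s$.

For a $D\times D$ matrix $R$, let $\Delta_F(s,R)$ be the determinant of the first $h$ columns of $F^\top U(s)R$. We have shown that $\Delta_F$ is a nonzero rational function of $h+D^2$ variables. By (2), the set

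$$\{(F,(s_j,R_j)_{j\le J})\mid F\in\mathcal F,\ \Delta_F(s_j,R_j)=0\text{ for all }j\}$$

has dimension at most $hn+J(h+D^2-1)<J(h+D^2)$. Choose $(s_j,R_j)_{j\le J}$ outside its projection, with $\Pi\ne0$ and all $R_j$ invertible. Then $U_j(s)=U(s)R_j$ satisfies (i) and (ii). ∎

**Theorem 2.** Let $m\ge3$. There are $n\le m\,36^m$ and a nonempty open set $\mathcal O$ of tuples $(Q,B_1,\dots,B_m)$ of symmetric $n\times n$ matrices, with all $B_k\succ0$, that has the following property. For each tuple in $\mathcal O$ and each $F\in\mathbb R^{n\times(m-1)}$ of rank $m-1$, some patch of ground states has an interior point $\bar y$ with

$$\varsigma(\bar y)\in(0,\infty)^m,\qquad F^\top\xi(\bar y)=0,\qquad\det\big(F^\top\partial_y\xi(\bar y)\big)\ne0.\tag{6}$$

**Proof.** Take the objects of Lemma 3 and identify $H$ isometrically with $\mathbb R^n$. Since (6) depends only on the column space of $F$, it suffices to treat $F\in\mathcal F$.

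*Step 1: model patches.* As $D>h$, we can define

$$x(y)=e_D+\sum_{i=1}^hy_ie_i\in\mathbb R^D,\qquad\xi_j^0(y)=U_j(s_j)\,x(y).$$

By (ii), for each $F$ one of the affine maps $F^\top\xi_j^0$ has a nondegenerate zero. Such a zero persists under small changes of $F$ and small $C^1$ changes of $\xi_j^0$. Since $\mathcal F$ is compact, there are a closed ball $\mathbb B\subset\mathbb R^h$ and a number $\eta>0$ with the following property. If

$$\|\xi_j-\xi_j^0\|_{C^1(\mathbb B)}<\eta\qquad(j=1,\dots,J),\tag{7}$$

then for every $F\in\mathcal F$ some $F^\top\xi_j$ has a nondegenerate zero inside $\mathbb B$.

*Step 2: splitting the kernels.* For $\delta\in\mathbb R$ and $z\in\mathbb R^h$, define a quadratic form on $\mathbb R^D$ by

$$\mu_{\delta,z}(x)=\sum_{i=1}^h(\delta x_i-z_ix_D)^2+\delta^2\sum_{h<i<D}x_i^2.$$

We have $\mu_{\delta,\delta y}=\delta^2\mu_{1,y}$, and $\mu_{1,y}$ is positive semi-definite with kernel $\mathbb R\,x(y)$. Apply (i) to the coefficient of each power of $\delta$. This gives $C_\delta=C_0+\delta C_1+\delta^2C_2$ such that, for all $j$ and $|\delta|\le1$,

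$$x^\top U_j(s_j+z)^\top C_\delta\,U_j(s_j+z)\,x=\mu_{\delta,z}(x)+O(|z|^3|x|^2).\tag{8}$$

Let $G(s,t)$ be the matrix of the form $g_{s,t}(\xi)+\delta^4\xi^\top C_\delta\,\xi$ on $H$. It is affine in $(s,t)$.

Fix $j$ and a complement $Z$ of $H\cap K_{s_j}$ in $H$. Substitute

$$s=s_j+\delta y,\qquad t=|s|^2+\delta^6\theta,\qquad\xi=U_j(s)x+\delta^3v,\qquad(x,v)\in\mathbb R^D\times Z.$$

For small $\delta>0$ and $y\in\mathbb B$, the map $(x,v)\mapsto\xi$ is an isomorphism onto $H$. Write $u(\cdot)$ and $w(\cdot)$ for the two halves of a vector. By (3), the form $\delta^{-6}\xi^\top G(s,t)\xi$ equals

$$\theta|u(\xi)|^2+|w(v)-\Gamma(s)u(v)|^2+\delta^{-2}x^\top U_j^\top C_\delta U_jx+2\delta\,v^\top C_\delta U_jx+\delta^4v^\top C_\delta v,$$

where $U_j=U_j(s)$. By (8), this form in $(x,v)$ extends analytically to $\delta=0$, where it becomes

$$\mu_{1,y}(x)+|w(v)-\Gamma(s_j)u(v)|^2+\theta\,|u(U_j(s_j)x)|^2.\tag{9}$$

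The second term is positive definite in $v$, because $Z\cap K_{s_j}=\{0\}$. The coefficient of $\theta$ is positive definite in $x$, because $u$ is injective on $K_{s_j}$. At $\theta=0$ the smallest eigenvalue of (9) is therefore zero and simple, with eigenvector $(x(y),0)$. Its derivative in $\theta$ is positive.

Apply the implicit function theorem to this eigenvalue, uniformly on $\mathbb B$. For small $\delta$ we obtain a function $\theta_\delta(y)$ at which the form is positive semi-definite with a one-dimensional kernel. The kernel is spanned by a vector $(x_\delta(y),v_\delta(y))$ that tends to $(x(y),0)$ in $C^1(\mathbb B)$. Consequently

$$\xi_j(y)=U_j(s_j+\delta y)\,x_\delta(y)+\delta^3v_\delta(y)$$

gives a patch of ground states, and $\xi_j\to\xi_j^0$ in $C^1(\mathbb B)$. Fix $\delta>0$ so small that (7) holds and $u(\xi_j(y))\neq0$ on $\mathbb B$ for all $j$.

*Step 3: openness and positivity.* Write $G(s,t)=G_0+\sum_{i\le h}s^{(i)}G_i+tG_m$, where $s^{(i)}$ are the coordinates of $s$. Along the compact patches, the smallest eigenvalue is simple and has positive derivative in $t$. By the implicit function theorem, every nearby pencil has patches that satisfy (7) and whose parameters lie in a fixed bounded set. Since $G_m\succeq0$, we may pass to a nearby pencil with $G_m\succ0$. Put

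$$B_i=G_i+\kappa G_m\ \ (i\le h),\qquad B_m=G_m,\qquad Q=G_0-\kappa'\sum_{k=1}^mB_k.$$

Then $G(s,t)=Q+\sum_k\varsigma_kB_k$, where

$$\varsigma_i=s^{(i)}+\kappa'\ \ (i\le h),\qquad\varsigma_m=t-\kappa\sum_{i\le h}s^{(i)}+\kappa'.$$

Choose $\kappa$ so that all $B_k\succ0$, and then $\kappa'$ so that all $\varsigma_k$ are positive on the bounded set above. The passage from $(G_0,\dots,G_m)$ to $(Q,B_1,\dots,B_m)$ is a linear isomorphism. A small neighbourhood of the resulting tuple is therefore the required set $\mathcal O$. ∎

## 5 Nonexistence with Fewer Copies

A simple ground state orthogonal to the linear term is used in [6] to detect nonconvexity of a quadratic image. Theorem 2 supplies such a ground state for every load, which leads to our main result.

**Theorem 3.** Let $m\ge3$, $(Q,B_1,\dots,B_m)\in\mathcal O$ and $b_1=\dots=b_m=0$. Let $0\le p\le m$ and $1\le r\le m-1$. Then $\mathscr S_c^+\ne\emptyset$, and for every load $F\in\mathbb R^{n\times r}$ there is an admissible $d\in(0,\infty)^m$ for which the following statements hold.

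(a) The function $P^d$ has no maximizer in $\mathscr S_c^+$.

(b) If the columns of $F$ are linearly independent, the duality gap is positive.

(c) If they are linearly dependent, $P$ has at least two global minimizers on $\mathscr K$.

**Proof.** The set $\mathscr S_c^+$ is nonempty because all $B_k\succ0$. Choose $F'\in\mathbb R^{n\times(m-1)}$ of full column rank whose range contains that of $F$. Apply Theorem 2 to $F'$, and write

$$\bar\varsigma=\varsigma(\bar y),\qquad\xi=\xi(\bar y),\qquad G=G(\bar\varsigma).$$

Since $F^\top\xi=0$, the matrix $Y_0=G^\dagger F$ satisfies $GY_0=F$, where $G^\dagger$ is the Moore–Penrose inverse. Let $\beta_k=\frac12\xi^\top B_k\xi>0$ and define

$$d_k=\tfrac12\langle Y_0,B_kY_0\rangle+\rho\beta_k-\begin{cases}\bar\varsigma_k,&k\le p,\\0,&k>p.\end{cases}$$

Take $\rho>0$ so large that all $d_k>0$. Then $Y=0$ is strictly feasible.

The problem with $r+1$ copies and load $[F,0]$ has the same dual function. In that problem $\hat Y=[Y_0,\sqrt\rho\,\xi]$ is feasible and makes the right side of (1) vanish at $\bar\varsigma$. Hence $\bar\varsigma$ maximizes $P^d$. If there were a maximizer $\varsigma\in\mathscr S_c^+$, then (1) would give $\hat Y=G(\varsigma)^{-1}[F,0]$. The last column of this matrix is zero, a contradiction. This proves (a).

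Return to $r$ copies. All $\bar\varsigma_k$ are positive, so by (1) the feasible matrices with $P(Y)=P^d(\bar\varsigma)$ are exactly the matrices $Y=Y_0+\xi a^\top$, $a\in\mathbb R^r$, that satisfy

$$\xi^\top B_kY_0a+(|a|^2-\rho)\beta_k=0,\qquad k=1,\dots,m.\tag{10}$$

Differentiate $G(\varsigma(y))\xi(y)=0$ at $\bar y$ in any direction. This gives $\dot G\xi+G\dot\xi=0$, and hence $\sum_k\dot\varsigma_k\beta_k=\frac12\xi^\top\dot G\xi=0$. Multiplying (10) by $\dot\varsigma_k$ and summing, we find

$$0=\xi^\top\dot GY_0a=-\dot\xi^\top GY_0a=-\dot\xi^\top Fa.$$

The vector $Fa$ lies in the range of $F'$, so the last condition in (6) forces $Fa=0$. Whenever $Fa=0$ we also have $Y_0a=0$. Thus (10) is equivalent to

$$Fa=0,\qquad|a|^2=\rho.\tag{11}$$

If the columns of $F$ are dependent, (11) has two solutions $\pm a$, which proves (c). Otherwise it has none. The minimum of $P$ on $\mathscr K$ is attained, since $P$ is coercive when $p\ge1$ and $\mathscr K$ is compact when $p<m$. It therefore exceeds $P^d(\bar\varsigma)$, which proves (b). ∎

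*Remark 1.* The vector $d$ depends on the load. Theorem 3 excludes a load that works for the whole family, which is what [8, Theorem 5] and Theorem 1 provide. It makes no claim about a single $d$ known in advance.

*Remark 2.* If $\sqrt{2m}\le r<m$, the unloaded problem has no duality gap for any positive $d$, by the rank bound [1, 11]. For the matrices in $\mathcal O$, every load of full column rank, however small, creates a gap for some such $d$.

## 6 Some Examples

**Example 1.** Two copies are needed for $m=2$ if indefinite measures are allowed. Let $n=p=2$, $r=1$, $b_k=0$ and

$$Q=I,\qquad B_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

At $\varsigma=-(\cos2y,\sin2y)$ the ground state is $(\cos y,\sin y)$. It crosses every line through the origin transversally. Also $\beta\ne0$ and $P$ is coercive. The proof of Theorem 3 therefore applies, except that $d$ need not be positive.

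For instance, let $F=(2,0)^\top$ and $d=(-1,0)$. The dual maximum is $-\frac12$, attained at $\varsigma=(1,0)$, whereas

$$P(\mathbf x)=\tfrac18|\mathbf x|^4+(x_1-1)^2-\tfrac12>-\tfrac12.$$

**Example 2.** Taking $m$ copies replaces $\mathbf x\mathbf x^\top$ by $YY^\top$ and uses $mn$ unknowns. One could try another quadratic substitution, or another rule for selecting a solution. This example shows that the saving is at most a factor of six if the selection is to be continuous in $d$.

Let $\nu\ge2$, $\ell\ge1$, $n=\nu\ell$ and $m=p=3\nu-1$, with $Q=0$ and no linear terms. Divide a symmetric matrix $X$ into blocks $X^{ab}$ of order $\nu$, and put $S=\sum_aX^{aa}$. Choose the $B_k$ so that $\mathcal B(X)=(\frac12\langle B_k,X\rangle)_k$ lists the numbers

$$S_{ii}\ \ (1\le i\le\nu),\qquad\sum_{i+j=c}S_{ij}\ \ (3\le c\le2\nu-1),\qquad\sum_aa\operatorname{tr}X^{aa},\qquad\sum_aa^2\operatorname{tr}X^{aa}.$$

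The use of antidiagonals follows constructions in state tomography and phase retrieval [5, 7]. Let $\Sigma$ be the set of unit vectors supported in one block, and let $\mathcal D=\{\mathcal B(xx^\top)\mid x\in\Sigma\}$. We claim that

$$x\in\Sigma,\quad X\succeq0,\quad\mathcal B(X)=\mathcal B(xx^\top)\quad\Longrightarrow\quad X=xx^\top.\tag{12}$$

If $x$ is supported in block $a$, then $\sum_b(b-a)^2\operatorname{tr}X^{bb}=0$. So only the block $X^{aa}=S$ is nonzero. Let $x_i$ be the first nonzero entry of $x$ in this block. The earlier rows of $S$ vanish. Suppose that $S$ agrees with $xx^\top$ on all indices below $j$, where $j>i$. The antidiagonal sum with $c=i+j$ gives $S_{ij}=x_ix_j$. Together with the diagonal entries, this makes $x_je_i-x_ie_j$ a null vector of $S$, so the agreement extends to index $j$. Induction proves (12).

**Theorem 4.** In Example 2, let $z\mapsto X(z)$ be a homogeneous quadratic map from $\mathbb R^M$ to the positive semi-definite $n\times n$ matrices. Suppose that for every $\epsilon>0$ there is a continuous map $z_\epsilon:\mathcal D\to\mathbb R^M$ with

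$$|\mathcal B(X(z_\epsilon(d)))-d|\le\epsilon\qquad(d\in\mathcal D).$$

Then $M\ge(m+4)n/6$. The substitution $X(Y)=YY^\top$ with $M=mn$ has this property.

**Proof.** For the last statement, note that $I$ lies in the span of the $B_k$. So $\mathscr S_c^+\ne\emptyset$, and $P$ is coercive uniformly for $d\in\mathcal D$ and bounded loads. Theorem 1 gives arbitrarily small loads for which the minimizer is unique for every $d$, and hence continuous in $d$. Comparison with $[x,0,\dots,0]$ shows that its residual tends to zero uniformly with the load.

For the lower bound, let $X(z,z')$ be the symmetric bilinear map associated with $X$. For each $v\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$|v^\top X(z,z')v|^2\le(v^\top X(z)v)\,(v^\top X(z')v).\tag{13}$$

We may thus factor out the null space of $\operatorname{tr}X(z)$ and assume that this form is positive definite. Then $\mathcal Z=\{(x,z)\mid x\in\Sigma,\ X(z)=xx^\top\}$ is compact.

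Fix $(x',z')\in\mathcal Z$. For $(x,z)\in\mathcal Z$, (13) bounds the quadratic form $v^\top X(z,z')v$ in absolute value by $|v^\top x|\,|v^\top x'|$. So $X(z,z')$ is a multiple of $xx'^\top+x'x^\top$. Apply a linear left inverse of $y\mapsto\frac12(yx'^\top+x'y^\top)$ to $X(z,z')$. This gives a linear map $R:\mathbb R^M\to\mathbb R^n$ with $Rz'=x'$ and $Rz\in\mathbb Rx$ throughout $\mathcal Z$.

By compactness, finitely many such maps $R_1,R_2,\dots$ have no common zero on $\mathcal Z$. Put

$$V_i=\operatorname{span}\{R_iz\mid(x,z)\in\mathcal Z,\ R_1z=\dots=R_{i-1}z=0\}.$$

By rank and nullity, $M\ge\sum_i\dim V_i$. Each $V_i$ is the direct sum of its parts $V_{i,a}$ in the $\ell$ blocks.

Fix a block $a$ and $t\in\{1,\dots,\nu\}$, and let $I_t=\{i\mid\dim V_{i,a}\ge t\}$. In this block choose a subspace $W$ of dimension $\nu-t+1$ that meets every $V_{i,a}$ with $i\notin I_t$ only in $0$. If $(x,z)\in\mathcal Z$ and $x\in W$, the first $i$ with $R_iz\ne0$ has $x\in V_{i,a}$. Hence $i\in I_t$ and $x^\top R_iz\ne0$.

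For small $\epsilon$, the continuous odd map

$$x\longmapsto\big(x^\top R_i\,z_\epsilon(\mathcal B(xx^\top))\big)_{i\in I_t}$$

therefore has no zero on the unit sphere of $W$. Indeed, the $z_\epsilon$ are uniformly bounded because $\mathcal B$ determines the trace. By (12), zeros with $\epsilon\to0$ would accumulate at a point of $\mathcal Z$ that violates the preceding paragraph.

By the Borsuk–Ulam theorem, a continuous odd map from the sphere of $W$ to a space of dimension less than $\dim W$ has a zero. Thus $|I_t|\ge\nu-t+1$, and

$$\sum_i\dim V_{i,a}=\sum_{t=1}^\nu|I_t|\ge\frac{\nu(\nu+1)}2.$$

Summing over the blocks gives $M\ge n(\nu+1)/2=(m+4)n/6$. ∎

## 7 Conclusions

For strictly feasible double-well problems with $m$ quadratic measures, $m$ copies of the state and an arbitrarily small change of the load give the conclusion of the existence theorem in [8] for all admissible $d$. For $m\ge3$, no load achieves this with fewer copies on an open set of data with positive definite measures. The worst-case number of copies is therefore exactly $m$, although about $\sqrt{2m}$ copies close the duality gap when there are no linear terms.

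The order of our matrices is exponential in $m$. We do not know whether the sharp bound already holds in polynomial dimension, or what the best constant in Theorem 4 is.
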